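# The Exact Tolerance of an Ulm-like Method to Derivative Errors in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a persistent relative error in the derivative an inverse-free Ulm-like method can bear near a regular solution of a nonlinear equation. In every real Hilbert space of dimension at least two, the worst-case threshold for local convergence is $\sqrt6/16=0.1530\ldots$, against $1/2$ when the approximate derivatives are inverted exactly. The threshold is $1/3$ for self-adjoint data, and it is below $\sqrt6/16$ in some Banach spaces. The number $\sqrt6/16$ is also the largest bound on $\|F'-I\|$ that guarantees global convergence of Ulm's method itself, started with the exact inverse, in all Hilbert spaces. Damping the update of the inverse by the factor $1/3$ raises the Hilbert space threshold to $1/2$. Two examples illustrate the results.

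*2020 Mathematics Subject Classification.* 65J15, 65H10, 47A20, 37F10.

*Key words and phrases.* Ulm's method; Schulz iteration; inexact derivative; local convergence; unitary dilation.

## 1. Introduction

Let $X$ and $Y$ be nonzero real Banach spaces, and let $F:\Omega\to Y$ be continuously Fréchet differentiable on an open set $\Omega\subseteq X$. We consider the equation

$$F(x)=0 \tag{1.1}$$

near a regular solution $x_*$, that is, a solution at which $F'(x_*)$ has a bounded inverse.

Linear systems can be avoided by carrying along an approximate inverse of the derivative and improving it by one Schulz step [10] per iteration:

$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=2B_n-B_nA_{n+1}B_n. \tag{1.2}$$

The choice $A_{n+1}=F'(x_{n+1})$ gives the method of Ulm [12], and $A_{n+1}=F'(x_n)$ gives that of Moser [8]. For their convergence theory see [5–7]. Divided differences are used in [1]. Argyros and George [2] allow any operators $A_n$ with

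$$\|F'(x_*)^{-1}(A_n-F'(x_n))\|\le K\|F'(x_*)^{-1}F(x_n)\|. \tag{1.3}$$

Condition (1.3) forces the error in $A_n$ to vanish at the solution. The two examples of [2], however, take $A_n=\frac12F'(x_n)$ and $A_n=\frac9{10}F'(x_n)$, whose errors do not vanish. They satisfy only a condition of the form

$$\|F'(x_*)^{-1}(A_n-F'(x_n))\|\le q. \tag{1.4}$$

The same is true of derivatives obtained from a simplified model or from differences with a fixed step. We ask how large $q$ may be.

We say that a method *tolerates* $q$ in $X$ if the following holds. For every $F$ and every regular solution $x_*$ there is $\varepsilon>0$ such that $x_n\to x_*$ whenever $\|x_0-x_*\|<\varepsilon$, $\|I-B_0F'(x_*)\|<\varepsilon$ and all $A_n$ satisfy (1.4). The supremum of such $q$ is the *tolerance* of the method.

The Newton-like method $x_{n+1}=x_n-A_n^{-1}F(x_n)$ has tolerance $1/2$. Indeed, $\|A-I\|\le q<1$ implies $\|I-A^{-1}\|\le q/(1-q)$, with equality for $A=(1-q)I$. For (1.2), norm recurrences of the kind used in [1] give the lower bound $1/8$ (Remark 2.3). We know of no earlier sharp result.

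We treat (1.2) as the case $\omega=1$ of the damped method

$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=B_n+\omega B_n(I-A_{n+1}B_n),\qquad 0<\omega\le1. \tag{1.5}$$

For a fixed matrix the damped update is known; see [9]. We prove the following.

| Method | Setting | Tolerance |
|---|---|---|
| (1.2) | Hilbert space, $\dim X\ge2$ | $\sqrt6/16$ |
| (1.5), $\frac12\le\omega\le1$ | Hilbert space, $\dim X\ge2$ | $\frac14\sqrt{(2+\omega)(2-\omega)^3/(1+\omega)^3}$ |
| (1.5), $0<\omega\le\frac13$ | Hilbert space | $1/2$ |
| (1.2) | Hilbert space, $F'(x_*)^{-1}A_n$ and $B_0F'(x_*)$ self-adjoint | $1/3$ |
| (1.2) | $\mathbb C^2$ with the max-norm | in $[1/8,\ \sqrt6/16)$ |

We also obtain a sharp global convergence theorem for Ulm's method, and a switching rule that combines a tolerance close to $1/2$ with quadratic convergence when the derivatives are accurate. We do not determine the tolerance for $1/3<\omega<1/2$, nor the best constant valid in all Banach spaces.

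The closest scalar problem is the iteration of $z^2+c_n$ with $c_n$ in a disc. Critical radii for it were studied by Brück, Büger and Reitz [3] and by Watanabe [13], and invariant discs are a familiar tool there. Here the perturbation is multiplicative and the operators do not commute. We pass from discs to operators by the dilation theorem of Sz.-Nagy [11]. For divergence we steer the iteration along a curve of periodic orbits, a standard idea in control theory (cf. [4]).

Section 2 contains the convergence results, Section 3 shows that they are sharp, and Section 4 gives examples.

## 2. Local Convergence Analysis

We write $U(x,r)$ for the open ball with center $x$ and radius $r\in(0,\infty]$. For $\omega\in(0,1]$ put $\mu=1+\omega$, $\nu=4+\omega$ and

$$q_\omega=\frac14\sqrt{\frac{(2+\omega)(2-\omega)^3}{\mu^3}},\qquad m_\omega=\frac{2\mu^2(2+\omega)}{\omega\nu^2},\qquad \rho_\omega=m_\omega\sqrt{\frac{2-\omega}{\mu(2+\omega)}}.$$

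In particular, $q_1=\sqrt6/16$, $m_1=24/25$ and $\rho_1=4\sqrt6/25$. Direct expansion gives

$$1-q_\omega^2=\frac{\omega\nu^3}{16\mu^3},\qquad m_\omega-\frac{\rho_\omega^2}{m_\omega}=\frac{2\mu}{\nu},\qquad q_\omega\rho_\omega=\frac{(2-\omega)^2}{4\mu^2}\,m_\omega, \tag{2.1}$$

$$\rho_\omega^2-(1-m_\omega)^2=\frac{24-4\omega-\omega^4}{\omega\nu^3}>0. \tag{2.2}$$

The derivative of $m_\omega$ has the sign of $2\omega^2+\omega-4$, so $m_\omega$ decreases on $(0,1]$. So does the ratio $\rho_\omega/m_\omega$, which is less than $1$. Since $m_{1/2}+\rho_{1/2}=\frac{10}9(1+\sqrt{2/5})<2$, it follows that

$$|1-m_\omega|+\rho_\omega<1\qquad\text{for }\tfrac12\le\omega\le1. \tag{2.3}$$

For complex numbers, or for operators on $X$, define

$$P(B)=\mu B-\omega B^2,\qquad T(A,B)=\mu B-\omega BAB=P(B)-\omega B(A-I)B.$$

The first auxiliary result reduces the invariance of a ball of operators to an inequality on a circle.

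**Lemma 2.1.** *Let $X$ be a Hilbert space, $m>0$ and $\rho,p\ge0$. Suppose that*

$$|P(b)-m|+\omega p|b|^2\le\rho\qquad\text{for all }b\in\mathbb C\text{ with }|b-m|=\rho. \tag{2.4}$$

*If $\|A-I\|\le p$ and $\|B-mI\|\le\rho$, then $\|T(A,B)-mI\|\le\rho$.*

*Proof.* Complexification preserves operator norms, so we may take $X$ complex. Write $B=mI+\rho Z$ with $\|Z\|\le1$. By [11] there are a Hilbert space $H\supseteq X$ and a unitary operator $V$ on $H$ such that $Z^k=\Pi V^k|_X$ for all $k\ge0$, where $\Pi$ is the orthogonal projection onto $X$. The operator $N=mI+\rho V$ is normal, and its spectrum lies on the circle $|b-m|=\rho$.

Let $u,v\in X$ be unit vectors, and let $\lambda_u,\lambda_v$ be their spectral probability measures for $N$. Then

$$\langle P(B)u,v\rangle=\langle P(N)u,v\rangle,\qquad \|Bu\|^2\le\int|b|^2d\lambda_u,\qquad \|B^*v\|^2\le\int|b|^2d\lambda_v.$$

Factor $P-m$ into two Borel functions of modulus $|P-m|^{1/2}$. The Cauchy–Schwarz inequality gives

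$$
\begin{aligned}
|\langle (T(A,B)-mI)u,v\rangle|
&\le\Big(\int|P-m|\,d\lambda_u\Big)^{1/2}\Big(\int|P-m|\,d\lambda_v\Big)^{1/2}+\omega p\|Bu\|\,\|B^*v\|\\
&\le\frac12\int\big(|P(b)-m|+\omega p|b|^2\big)\,d(\lambda_u+\lambda_v)\le\rho. \qquad\square
\end{aligned}
$$

**Lemma 2.2.** *Condition (2.4) holds in each of the following cases:*

(a) *$0<\omega\le1$, $p=q_\omega$, $m=m_\omega$, $\rho=\rho_\omega$;*

(b) *$0\le p<1$, $0<\omega\le\dfrac{1-p}{1+p}$, $m=\dfrac1{1-p^2}$, $\rho=pm$.*

*In case* (b), *the ball $\|B-mI\|\le\rho$ of operators on a Hilbert space is the set*

$$\mathcal S_p=\{C^{-1}:\|C-I\|\le p\}.$$

*Proof.* Let $|b-m|=\rho$, and put $t=|b|^2$ and $\kappa=m-\rho^2/m$. Then $s:=2\operatorname{Re}b=t/m+\kappa$ and

$$|P(b)-m|^2=t(\mu^2-\mu\omega s+\omega^2t)-m\big(\mu s-\omega(s^2-2t)\big)+m^2.$$

Collecting powers of $t$, we obtain

$$(\rho-\omega pt)^2-|P(b)-m|^2=\omega(c_2t^2-c_1t+c_0), \tag{2.5}$$

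where

$$c_2=\omega\Big(\frac1m-1+p^2\Big),\qquad c_1=2p\rho-2m+\mu+(1-\omega)\kappa,\qquad c_0=m\kappa(1-\kappa).$$

It suffices to show that (2.5) is nonnegative and that

$$\omega p(m+\rho)^2\le\rho. \tag{2.6}$$

In case (a), (2.1) gives $2p\rho-2m=-3(2+\omega)/\nu$ and

$$c_2=\frac{\omega^3\nu^2(2-\omega)}{16\mu^3(2+\omega)},\qquad c_1=\frac{\omega(2-\omega)}{\nu},\qquad c_0=\frac{4\mu^3(4-\omega^2)}{\omega\nu^4}.$$

Thus $c_2>0$ and $c_1^2=4c_0c_2$, so (2.5) is a perfect square. Moreover,

$$\frac{\omega p(m+\rho)^2}{\rho}\le\frac{2\omega p(m^2+\rho^2)}{\rho}=\frac{(4-\omega^2)(4+2\omega+\omega^2)}{\nu^2}=\frac{16+8\omega-2\omega^3-\omega^4}{16+8\omega+\omega^2}<1.$$

In case (b) we have $\kappa=1$ and $c_0=c_1=c_2=0$. Since $m+\rho=1/(1-p)$, the bound on $\omega$ gives (2.6).

Finally, in case (b) every $B$ in the ball is invertible, because $\rho<m$. For any operator $B$ and any $u\in X$,

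$$\|(B-mI)u\|^2-\rho^2\|u\|^2=m\big(\|u-Bu\|^2-p^2\|Bu\|^2\big).$$

Hence an invertible $B$ lies in the ball exactly when $\|B^{-1}-I\|\le p$. $\square$

We shall use the following conditions, in which $\Gamma\in L(X,Y)$ is invertible and $\eta,q\ge0$.

- **(C1)** $F(x_*)=0$, $U(x_*,r)\subseteq\Omega$, and $\|\Gamma^{-1}(F'(x)-\Gamma)\|\le\eta$ for $x\in U(x_*,r)$.
- **(C2)** $\|\Gamma^{-1}(A_n-F'(x_n))\|\le q$ whenever $x_n\in U(x_*,r)$.

For $\Gamma=F'(x_*)$, condition (C2) is (1.4), and (C1) holds with any given $\eta>0$ once $r$ is small.

The methods are unchanged when $F,A_n,B_n$ are replaced by $\Gamma^{-1}F,\Gamma^{-1}A_n,B_n\Gamma$. In all proofs we therefore take $\Gamma=I$, so that $B_{n+1}=T(A_{n+1},B_n)$. Put $e_n=x_n-x_*$ and $E_n=I-B_n$. Then

$$E_{n+1}=(1-\omega)E_n+\omega E_n^2+\omega B_n(A_{n+1}-I)B_n. \tag{2.7}$$

If $x_n\in U(x_*,r)$, then $\|F(x_n)-e_n\|\le\eta\|e_n\|$ by (C1), and so

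$$\|e_{n+1}\|\le(\|E_n\|+\eta\|B_n\|)\|e_n\|,\qquad \|A_n-I\|\le q+\eta. \tag{2.8}$$

**Remark 2.3.** The usual approach for $\omega=1$, as in [1], is to take norms in (2.7). With $p=q+\eta$ this gives

$$\|E_{n+1}\|\le\|E_n\|^2+p(1+\|E_n\|)^2.$$

This estimate preserves a bound $\|E_n\|\le\delta$ exactly when $p\le\delta(1-\delta)/(1+\delta)^2$. The right side has maximum $1/8$, attained at $\delta=1/3$. By (2.8), the tolerance of (1.2) is therefore at least $1/8$ in every Banach space. Lemmas 2.1 and 2.2 go further by estimating the two terms together, on a ball that is not centered at $I$.

We can now state the convergence result.

**Theorem 2.4.** *Let $X$ be a Hilbert space, let* (C1) *and* (C2) *hold, and let $\omega,p,m,\rho$ be as in either case of Lemma 2.2. Suppose that*

$$q+\eta\le p,\qquad \|B_0\Gamma-mI\|\le\rho,\qquad \theta:=|1-m|+\rho+\eta(m+\rho)<1.$$

*Then for every $x_0\in U(x_*,r)$ the iterates of (1.5) stay in $U(x_*,r)$, and*

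$$\|x_{n+1}-x_*\|\le\theta\|x_n-x_*\|,\qquad n\ge0. \tag{2.9}$$

*In particular, under* (C1) *and* (C2), *estimate (2.9) holds*

(i) *with $\theta=0.64$, if $\omega=1$, $q+\eta\le\sqrt6/16$ and $\|I-B_0\Gamma\|\le0.35$;*

(ii) *with $\theta=\dfrac{q+2\eta}{1-q-\eta}$, if $\omega\le\frac13$, $2q+3\eta<1$ and $B_0=A_0^{-1}$.*

*Proof.* Suppose that $x_n\in U(x_*,r)$ and $\|B_n-mI\|\le\rho$. Then (2.8) gives (2.9), so $x_{n+1}\in U(x_*,r)$ and $\|A_{n+1}-I\|\le p$. Lemmas 2.1 and 2.2 give $\|B_{n+1}-mI\|\le\rho$, which completes the induction.

For (i), use case (a). We have $0.35+1/25<\rho_1$ and $\theta\le(5+11\sqrt6)/50<0.64$. For (ii), use case (b) with $p=q+\eta<1/2$. Then $(1-p)/(1+p)>1/3$, $B_0\in\mathcal S_p$ and $\theta=(p+\eta)/(1-p)$. $\square$

In case (ii), every $B_n$ is the exact inverse of an operator $C_n$ with $\|\Gamma^{-1}C_n-I\|\le q+\eta$, the bound that $A_n$ itself satisfies. The price of fixed damping is that $B_n$ in general converges only linearly, even with exact derivatives. The next result avoids this.

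**Theorem 2.5.** *Let $X$ be a Hilbert space, let* (C1) *and* (C2) *hold, and let $\sigma\in(0,1)$. Suppose that*

$$p:=\frac{q+\eta+\sigma^2}{1-\sigma^2}\qquad\text{satisfies}\qquad 2p+\eta<1.$$

*Run (1.5) from $x_0\in U(x_*,r)$ and $B_0=A_0^{-1}$, taking $\omega=1$ when $\|I-B_nA_{n+1}\|\le\sigma$ and $\omega=1/3$ otherwise. Then (2.9) holds with $\theta=(p+\eta)/(1-p)<1$.*

*Suppose also that $\Gamma=F'(x_*)$, that $\|\Gamma^{-1}(F'(x)-\Gamma)\|\le L\|x-x_*\|$ on $U(x_*,r)$, and that (1.3) holds. Then only finitely many steps are damped, and the R-order of convergence is at least two.*

*Proof.* We show that $B_n\in\mathcal S_p$ for all $n$; then (2.9) follows as before. A damped step preserves $\mathcal S_p$ by Lemmas 2.1 and 2.2(b), since $q+\eta\le p<1/2$. For an undamped step put $R=I-B_nA_{n+1}$. Then $B_{n+1}=(I-R^2)A_{n+1}^{-1}$, and

$$\|B_{n+1}^{-1}-I\|=\|(A_{n+1}-I+R^2)(I-R^2)^{-1}\|\le p.$$

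Under the additional hypotheses, $\|A_n-I\|\le c\|e_n\|$ for some constant $c$. Since $\|E_n\|\le\theta$ and $\|B_n\|\le2$, identity (2.7) gives, for both kinds of step,

$$\|E_{n+1}\|\le\tfrac{2+\theta}3\|E_n\|+4c\|e_{n+1}\|.$$

Hence $E_n\to0$ and $I-B_nA_{n+1}\to0$, so all late steps are undamped. For these steps,

$$\|e_{n+1}\|\le(\|E_n\|+L\|e_n\|)\|e_n\|,\qquad \|E_{n+1}\|\le\|E_n\|^2+4c\|e_{n+1}\|.$$

Thus $d_n=\|e_n\|+\|E_n\|$ tends to zero and satisfies $d_{n+1}=O(d_n^2)$. $\square$

For any given $q<1/2$, the condition $2p+\eta<1$ holds once $\sigma$ and $\eta$ are small.

The undamped method bears larger errors when the data are symmetric.

**Proposition 2.6.** *Let $X$ be a Hilbert space, and let* (C1) *and* (C2) *hold with $q+\eta\le p<1/3$. Put $\ell=(1-3p)/(1-p)^2$ and $J=[\ell,1/(1-p)]$. Suppose that $B_0\Gamma$ and all $\Gamma^{-1}A_n$ are self-adjoint, that the spectrum of $B_0\Gamma$ lies in $J$, and that $\theta:=1-\ell+\eta/(1-p)<1$. Then (2.9) holds for method (1.2) and every $x_0\in U(x_*,r)$.*

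*Proof.* Let $B_n$ be self-adjoint with spectrum in $J$. Since $1-\ell=p(1+p)/(1-p)^2\ge p/(1-p)$, we have $\|E_n\|\le1-\ell$, and (2.8) gives (2.9). Next, $B_{n+1}$ is self-adjoint and

$$2B_n-(1+p)B_n^2\le B_{n+1}\le2B_n-(1-p)B_n^2\le(1-p)^{-1}I.$$

The concave function $2t-(1+p)t^2$ equals $\ell$ at $t=1/(1-p)$. It is at least $\ell$ at $t=\ell$, because $(1+p)\ell\le1$. So the spectrum of $B_{n+1}$ lies in $J$. $\square$

**Remark 2.7.**

(a) Suppose, as in [2], that (1.3) holds and that $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w_0(\|x-x_*\|)$ with $w_0$ nondecreasing. In a Hilbert space, Theorem 2.4(i) then applies on every ball $U(x_*,r)\subseteq\Omega$ with

$$w_0(r)+Kr(1+w_0(r))\le\sqrt6/16.$$

By Theorem 3.4 below, no larger constant is valid for all $w_0$, even when $K=0$.

(b) The proof of Theorem 2.4 uses (C2) only through the bound $\|\Gamma^{-1}A_n-I\|\le p$. It therefore also covers Moser's method, with $q=0$.

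(c) Proposition 2.6 covers real scalar equations. It also covers gradient equations with a positive definite invertible Hessian $\Gamma$ and symmetric $A_n$ and $B_0$, if the inner product $\langle\Gamma u,v\rangle$ is used.

## 3. Divergence Analysis

We begin with complex scalars. For $b\ne0$, the equation $T(a,b)=b'$ has the unique solution

$$a=\alpha(b,b'):=\frac{\mu b-b'}{\omega b^2}.$$

Let $\varphi_1\in(0,\pi/2)$ be given by $4\sin^2\varphi_1=2-\omega$. On $[0,\varphi_1]$ define

$$g(\varphi)=\frac{\mu e^{-i\varphi}-e^{-3i\varphi}}{\omega},\qquad \beta(\varphi)=\frac{|g(\varphi)|^2}{\operatorname{Re}g(\varphi)}\,e^{i\varphi},\qquad h(\varphi)=\frac{|\operatorname{Im}g(\varphi)|}{|g(\varphi)|}.$$

With $y=4\sin^2\varphi$ we have

$$\omega\operatorname{Re}g=(\omega+y)\cos\varphi>0,\qquad \omega\operatorname{Im}g=(2-\omega-y)\sin\varphi,\qquad \omega^2|g|^2=\omega^2+\mu y.$$

So $\beta$ is a continuous curve that avoids $0$, starts at $\beta(0)=1$, and is nonreal for $\varphi>0$. Moreover, $\alpha(\beta,\bar\beta)=g\operatorname{Re}g/|g|^2$ is the orthogonal projection of $1$ onto the line $\mathbb Rg$. Hence

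$$\big|\alpha\big(\beta(\varphi),\overline{\beta(\varphi)}\big)-1\big|=h(\varphi),\qquad h(\varphi)^2=\frac{y(2-\omega-y)^2}{4(\omega^2+\mu y)}. \tag{3.1}$$

Thus an error of size $h(\varphi)$ makes the update alternate between $\beta(\varphi)$ and its conjugate.

The function $h$ vanishes at both endpoints. Its interior critical points satisfy $(y+\omega)(2\mu y-\omega(2-\omega))=0$. So $h$ has a unique maximizer $\varphi_*$, at which $y=\omega(2-\omega)/(2\mu)$. Substitution in (3.1) gives

$$\max h=h(\varphi_*)=q_\omega. \tag{3.2}$$

**Lemma 3.1.** *Let $0<\omega\le1$, $q>q_\omega$ and $\varepsilon>0$. There are complex sequences with $b_{n+1}=T(a_{n+1},b_n)$ and an integer $N$ such that*

(i) *$|b_0-1|<\varepsilon$, $|a_n-1|<q$ for $1\le n\le N$, and $a_n=1$ for $n>N$;*

(ii) *$|b_n|\to\infty$;*

(iii) *the numbers $\pi_n=\prod_{k<n}(1-b_k)$, $n\ge0$, are nonzero and pairwise distinct.*

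*Proof.* *Step 1.* Suppose that $h<q$ on an interval $[\varphi',\varphi'']$. Take a partition $\varphi'=\psi_0<\dots<\psi_N=\varphi''$ with $N$ even. Put $b_k=\beta(\psi_k)$ for even $k$, $b_k=\overline{\beta(\psi_k)}$ for odd $k$, and $a_{k+1}=\alpha(b_k,b_{k+1})$.

The function $(\varphi,\psi)\mapsto\alpha(\beta(\varphi),\overline{\beta(\psi)})$ is uniformly continuous, and $\alpha$ commutes with conjugation. By (3.1), all $|a_k-1|$ are less than $q$ if the partition is fine enough. We have thus led the iteration from $\beta(\varphi')$ to $\beta(\varphi'')$. The strict inequalities persist under small changes of $b_0,\dots,b_N$.

*Step 2.* Let $\zeta=\beta(\varphi_1)$. Since $h(\varphi_1)=0$, the polynomial $P=T(1,\cdot)$ interchanges $\zeta$ and $\bar\zeta$. From $\omega^2|\zeta|^2=2\omega\operatorname{Re}\zeta=2+\omega$ we get

$$(P\circ P)'(\zeta)=|\mu-2\omega\zeta|^2=5-\omega^2>1.$$

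Choose $R$ so that $|P(b)|\ge2|b|$ for $|b|\ge R$. Every orbit of $P$ either stays in the disc $|b|<R$ or tends to infinity, and the points of the second kind form an open set. Such points occur arbitrarily near $\zeta$. Otherwise the iterates of $P$ would be uniformly bounded near $\zeta$, and Cauchy's estimate would bound the numbers $(5-\omega^2)^k$.

*Step 3.* By (3.2), Step 1 applies to $[0,\varphi_1]$. Move $b_N$ slightly to a point whose orbit tends to infinity, and put $a_n=1$ for $n>N$. This shows that the tuples $(b_0,\dots,b_N)$ giving (i) and (ii) contain a nonempty open subset of $\mathbb C^{N+1}$.

Each product $\prod_{k=j}^l(1-b_k)$ with $j\le l$ is a nonconstant polynomial in the tuple. Outside a set of measure zero, none of these countably many products equals $0$ or $1$. This gives (iii). $\square$

**Theorem 3.2.** *Let $X$ be a Hilbert space with $\dim X\ge2$, let $x_*$ be a regular solution of (1.1), and let $0<\omega\le1$, $q>q_\omega$ and $\varepsilon>0$. There are $r>0$ and operators $B_0,A_1,A_2,\dots$ such that*

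(i) *$\|I-B_0F'(x_*)\|<\varepsilon$, and $A_n=F'(x_*)$ for all large $n$;*

(ii) *condition (1.4) holds whenever $x_n\in U(x_*,r)$;*

(iii) *there are points $x_0$ arbitrarily close to $x_*$ whose iterates under (1.5) leave $U(x_*,r)$.*

*If $F$ is affine on $X$, then (1.4) holds at every step and these iterates tend to infinity.*

*Proof.* Normalize $F'(x_*)=I$. Identify a two-dimensional subspace $W$ isometrically with $\mathbb C$. For $z\in\mathbb C$, let $[z]$ act as multiplication by $z$ on $W$ and as the identity on $W^\perp$. Then $\|[z]-I\|=|z-1|$.

Apply Lemma 3.1 with some $q'\in(q_\omega,q)$, and put $A_n=[a_n]$ and $B_0=[b_0]$. Then $B_n=[b_n]$, and (i) holds. Since $b_n\ne1$ and $|b_n|\to\infty$, there is $\eta\in(0,q-q']$ with

$$\sqrt2\,\eta\max\{1,|b_n|\}\le\tfrac12|1-b_n|\qquad\text{for all }n.$$

Choose $r$ so that (C1) holds with this $\eta$. This gives (ii).

Write $e_n=u_n+v_n$ with $u_n\in W$ and $v_n\in W^\perp$. We have $e_{n+1}=E_ne_n-B_n(F(x_n)-e_n)$. If $x_n\in U(x_*,r)$ and $\|v_n\|\le\|u_n\|$, it follows that

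$$\|u_{n+1}\|\ge\big(|1-b_n|-\sqrt2\,\eta|b_n|\big)\|u_n\|\ge\tfrac12|1-b_n|\,\|u_n\|\ge\sqrt2\,\eta\|u_n\|\ge\|v_{n+1}\|.$$

Take any small $e_0\in W\setminus\{0\}$. As long as the iterates remain in the ball, $\|u_n\|\ge2^{-n}|\pi_n|\,\|u_0\|$, and the right side tends to infinity. This proves (iii). For affine $F$ we may take $r=\infty$. $\square$

**Corollary 3.3.** *Let $X$ be a Hilbert space.*

(a) *If $\dim X\ge2$ and $\frac12\le\omega\le1$, the tolerance of (1.5) is $q_\omega$. In particular, the tolerance of (1.2) is $\sqrt6/16$.*

(b) *If $0<\omega\le\frac13$, the tolerance of (1.5) is $1/2$.*

(c) *If $F'(x_*)^{-1}A_n$ and $B_0F'(x_*)$ are required to be self-adjoint, the tolerance of (1.2) is $1/3$.*

*Proof.* For the lower bounds, let $q$ be below the stated value, and take $\Gamma=F'(x_*)$ with $r$ and $\eta$ small. In (a), apply Theorem 2.4 with Lemma 2.2(a). By (2.2), $I$ is interior to the ball of operators, and (2.3) gives $\theta<1$. In (b), apply Theorem 2.4 with Lemma 2.2(b) and $p\in(q,1/2)$; again $I$ is interior to the ball. In (c), apply Proposition 2.6 with $p\in(q,1/3)$, noting that $1$ is interior to $J$.

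The upper bound in (a) follows from Theorem 3.2. For the other two, let $q<1$, $F(x)=x$, $x_0\ne0$, and $B_0=b_0I$ with $b_0$ slightly larger than $1$. With $A_n=(1-q)I$ we get $B_n=b_nI$, where $b_n$ increases to $1/(1-q)$. If $q>1/2$, this limit exceeds $2$ and $x_n$ diverges.

If $\omega=1$ and $q>1/3$, then $b_n>2/(1+q)$ for some $n$. One step with $A_{n+1}=(1+q)I$ makes $b_{n+1}$ negative. Exact derivatives from then on square the number $1-b_{n+1}>1$ repeatedly, and $x_n$ diverges. $\square$

The same constant governs Ulm's method with exact derivatives.

**Theorem 3.4.** *Consider (1.2) with $A_n=F'(x_n)$ and $B_0=F'(x_0)^{-1}$.*

(a) *Let $X$ be a Hilbert space, and let $F\in C^1(X,X)$ satisfy $\|F'(x)-I\|\le\sqrt6/16$ for all $x$. Then the iterates converge to the unique zero of $F$ from every $x_0$.*

(b) *For every $\eta\in(\sqrt6/16,1)$ there is a $C^\infty$ map $F$ of the Euclidean plane with $\|F'(x)-I\|\le\eta$ for all $x$, such that the iterates tend to infinity for some $x_0$. One can have $F(x)=x$ near $0$ and outside a compact set.*

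*Proof.* (a) The map $x\mapsto x-F(x)$ is a contraction, so $F$ has exactly one zero. Since $\|I-B_0\|\le q_1/(1-q_1)<0.35$, Theorem 2.4(i) applies with $\Gamma=I$, $q=0$ and $r=\infty$.

(b) Apply Lemma 3.1 with $\omega=1$ and $q=\eta$. Take $\varepsilon$ so small that $a_0:=1/b_0$ also satisfies $|a_0-1|<\eta$. The points $\pi_n$ are distinct and nonzero, and they tend to infinity. Choose $\delta>0$ so that the discs $U(\pi_k,2\delta)$, $0\le k\le N$, are disjoint and contain neither $0$ nor any other $\pi_n$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\delta,\infty)$, with $-1\le t\chi'(t)\le0$. A slowly decreasing function of $\log t$ will do. On $\mathbb C=\mathbb R^2$ put

$$F(x)=x+\sum_{k=0}^N(a_k-1)\,\chi(|x-\pi_k|)\,(x-\pi_k).$$

The derivative of $u\mapsto\chi(|u|)u$ is symmetric, with eigenvalues $\chi(t)$ and $\chi(t)+t\chi'(t)$ at $t=|u|$. Both lie in $[-1,1]$, so $\|F'-I\|\le\eta$. Also $F(\pi_n)=\pi_n$, and $F'(\pi_n)$ is multiplication by $a_n$, for every $n$. Starting from $x_0=\pi_0$, we obtain $B_n=b_n$ and $x_n=\pi_n$ by induction. $\square$

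For $\eta<1/3$, Newton's method converges globally for the map in (b), with ratio at most $2\eta/(1-\eta)$. The divergence is therefore caused by the update of the inverse.

Finally, the Hilbert space hypothesis cannot be dropped.

**Proposition 3.5.** *In $X=\mathbb C^2$ with the max-norm, the tolerance of (1.2) is strictly less than $\sqrt6/16$.*

*Proof.* We follow the curve $\beta$ as before, but jump over the point $\varphi_*$ by two nonscalar steps. For $\omega=1$ we have $\beta(\varphi_*)=(30+2i\sqrt{15})/25$. For $\varphi_-<\varphi_*<\varphi_+$ put

$$c=1-\beta(\varphi_-),\qquad z=1-\beta(\varphi_+),\qquad f(\xi)=\frac{(1-\xi)^2}{z-\xi^2}.$$

As $\varphi_\pm\to\varphi_*$,

$$f(\bar c)\to-1+i\sqrt{125/3},\qquad f(c^2)\to-\frac{8(315-43i\sqrt{15})}{3(215+52i\sqrt{15})}\approx-1.0504+3.0495\,i.$$

Hence $|f(c^2)|+|f(\bar c)-f(c^2)|\to6.63\ldots$. Fix $\varphi_\pm$ so that this sum exceeds $6.6$. Since $1/6.6<q_1$, there is $q\in(1/6.6,q_1)$ such that $h<q$ outside $(\varphi_-,\varphi_+)$.

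Let $F(x)=x$ and $B_0=\beta(\varphi')I$, where $\varphi'>0$ is arbitrarily small. By Step 1 of Lemma 3.1, scalar operators $A_n$ lead to $B_k=\beta(\varphi_-)I$ for some $k$. Put

$$Z=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad a=\alpha\big(\beta(\varphi_-),\overline{\beta(\varphi_-)}\big),\qquad A_{k+1}=I+(a-1)Z.$$

Then $Z^2=Z$, $\|A_{k+1}-I\|=h(\varphi_-)<q$ and $E_{k+1}=c^2(I-Z)+\bar cZ$. The matrix

$$M=B_{k+1}(zI-E_{k+1}^2)^{-1}B_{k+1}=f(c^2)(I-Z)+f(\bar c)Z$$

has first row $(f(c^2),\,f(\bar c)-f(c^2))$, so $\|M\|>6.6$.

Choose a unit vector $v$ with $\|Mv\|=\|M\|$, and a rank-one matrix $D$ with $DMv=v$ and $\|D\|=1/\|M\|<q$. Put $A_{k+2}=I+D$ and $u=(zI-E_{k+1}^2)^{-1}B_{k+1}v$. Then $B_{k+1}u=Mv\ne0$, and (2.7) gives

$$E_{k+2}u=E_{k+1}^2u+B_{k+1}v=zu.$$

Thus $B_{k+2}u=\beta(\varphi_+)u$. By Steps 1 and 2 of Lemma 3.1, further scalar operators $A_n$ with errors less than $q$ give $B_nu=b_nu$, where $b_n\ne1$ and $|b_n|\to\infty$.

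The matrices $E_0,\dots,E_{k+1}$ are invertible. So there are arbitrarily small $x_0$ for which $x_{k+2}$ is a nonzero multiple of $u$, and for these $\|x_n\|\to\infty$. $\square$

## 4. Numerical Examples

**Example 4.1.** Let $F(x)=x$ on the Euclidean plane, $x_0\ne0$, and

$$A_n=I+\frac{(-1)^n}{5}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B_0=A_0^{-1}.$$

Here $q=1/5$. In complex notation, method (1.2) reads $x_{n+1}=(1-b_n)x_n$, $b_{n+1}=b_n(2-a_{n+1}b_n)$, with $a_n=1+(-1)^ni/5$. It produces the following ratios.

| $n$ | 0 | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|---|
| $\lVert x_{n+1}\rVert/\lVert x_n\rVert$ | 0.196 | 0.290 | 0.405 | 0.563 | 0.893 | 2.27 | 39.8 |

The error decreases for nine steps and then tends to infinity, since $|b_{12}|>4$ and $|b_{n+1}|\ge|b_n|(|b_n|-2)$. With the same data and $\omega=1/3$, Theorem 2.4(ii) gives $\|x_{n+1}\|\le\frac14\|x_n\|$ for all $n$.

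**Example 4.2.** Consider the problem $v''+v^2=0$, $v(0)=v(1)=0$, from [2, Example 3.2]. On a grid with step $1/M$ it becomes

$$F(v)_j=v_{j-1}-2v_j+v_{j+1}+M^{-2}v_j^2=0,\qquad 1\le j<M,\qquad v_0=v_M=0.$$

Take $x_*=0$, $\Gamma=F'(0)$ and the Hilbert norm $\|v\|^2=M^{-1}\sum v_j^2$. The entries of $M^{-2}\Gamma^{-1}$ have modulus at most $1/(4M)$, so (C1) holds with $\eta=r/2$.

Let $A_n=c_nF'(x_n)$ with arbitrary $c_n\in[0.9,1.1]$, and let $B_0=A_0^{-1}$. This includes the choice made in [2]. Condition (C2) holds with $q=(1+\eta)/10$. The condition $q+\eta\le1/8$ of Remark 2.3 gives the radius $r=0.045$, while Theorem 2.4(i) gives $r=0.096$. For $\omega=1/3$, Theorem 2.4(ii) allows every $r<0.5$. These radii do not depend on the grid.
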